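# RECOVERING A TREND FROM ONE REALIZATION WHEN THE ERRORS ARE A DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the regression model

$$y_i=f(i/n)+X(i\Delta_n),$$

where $f$ has $p\ge2$ bounded derivatives and $X$ is a stationary scalar diffusion with smooth coefficients, a restoring drift, and volatility bounded above and below. As $\Delta_n\to0$, neighboring errors become perfectly correlated. The best linear smoother then has error of order $(n\Delta_n)^{-p/(2p+1)}$, and is inconsistent in the infill case $\Delta_n=1/n$. With constant volatility no estimator does better.

It is shown that this limitation disappears when the volatility depends on the state. In the infill case, $f$ can be estimated consistently up to a constant if and only if the volatility is constant on no interval. Suppose further that the derivative of the volatility is seldom near zero, in a polynomial sense which allows turning points. Then a single estimator recovers differences $f(x)-f(x')$ with error $n^{-p/(2p+1)+o(1)}$ in probability, for every sequence $\Delta_n\to0$ with $n\Delta_n\ge1$. This is the exponent for independent errors, and it cannot be improved. The estimator uses $p$, but no knowledge of the drift, the volatility or $\Delta_n$.

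Keywords: nonparametric regression; autocorrelation; infill asymptotics; diffusion process; minimax rate.

## 1. INTRODUCTION

Positively correlated errors resemble a trend, and make a trend harder to estimate. Altman (1990) measured this effect for kernel smoothers. When the correlations are summable, the variance of the smooth is multiplied asymptotically by $1+2S_\rho$, where $S_\rho$ is the sum of the correlations at positive lags. Her model lets the correlation function change with the sample size. It therefore includes a continuous error process sampled ever more finely, as well as cases intermediate between this and fixed correlation. For a continuous process she notes, following Parzen (1961) and Hart and Wehrly (1986), that a single realization admits no consistent *linear* estimator.

The qualification matters. Compare the stationary solution of

$$dX=-X\,du+\sqrt{2+\sin X}\;dW \tag{1}$$

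with the Ornstein–Uhlenbeck process having the same drift and variance. Both have mean zero and correlation function $e^{-|u|}$, so a linear smoother has the same mean squared error under either. Add a twice continuously differentiable trend, and take $n$ observations on the unit interval. Under Ornstein–Uhlenbeck errors no estimator is consistent. Under (1), it is proved below that differences of the trend can be estimated with error $n^{-2/5+o(1)}$, without knowing the equation. With $n$ independent normal errors the best rate is $n^{-2/5}$ (Stone 1980).

The example suggests three questions. For which diffusions does one realization determine the trend? How accurately can it be estimated, at each strength of correlation? Must the law of the errors be known? Theorem 2 answers the first for the smooth stationary diffusions of Section 2. Theorems 1 and 3 answer the other two, up to a factor $n^{o(1)}$, when the volatility is either constant or satisfies condition C of that section.

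The information comes from the squared differences of the data. These are almost free of the trend, and their local size is proportional to $\sigma^2(y-f(x))$, where $\sigma$ is the volatility. Since $\sigma$ is unknown, they do not reveal the error directly. However, equal errors must produce equal local sizes, and a rough path keeps returning to its earlier levels in a way that a smooth trend cannot imitate.

Work following Altman's has mainly concerned the tuning of linear smoothers. Examples are Hart (1991), Chu and Marron (1991), Hall, Lahiri and Polzehl (1995), De Brabanter et al. (2011), Krivobokova et al. (2018), and Caron Parte, Dedecker and Michel (2026). The rates obtained there are governed by the covariance of the errors. Shimizu (2026) uses local increments to estimate a drift at high frequency, with Gaussian noise.

The closest results are in inference for diffusions. Dohnal (1987) and Genon-Catalot and Jacod (1993) showed that parameters of a diffusion coefficient can be estimated at rate $n^{-1/2}$ on a fixed interval. That principle applies to $\sigma(y-f(x))$ when the model is parametric. Florens-Zmirou (1993) and Hoffmann (1999) estimated $\sigma$ nonparametrically from a path without trend. Anderes and Chatterjee (2009) used local quadratic variation to recover a deformation of a Gaussian field from one realization. Here $f$ and $\sigma$ are both unknown functions, and an error in one can be nearly offset by an error in the other. Separating them with the optimal exponent, across turning points of $\sigma$, is the main task. To my knowledge, Theorems 2 and 3 are new.

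## 2. MODELS

The observations are

$$y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad \varepsilon_i=X(i\Delta),\qquad i=0,\dots,n, \tag{2}$$

where $dX=b(X)\,du+\sigma(X)\,dW$ and $W$ is a Brownian motion. The spacing $\Delta=\Delta_n$ lies in $[1/n,1]$. Put $a=\sigma^2$ and $T=n\Delta$.

The correlation at lag $j$ has the form $\rho(j\Delta)$. Thus $\Delta=1/n$ is Altman's continuous parameter model, constant $\Delta$ is her model with fixed correlation, and the remaining sequences lie between them.

Fix an integer $p\ge2$ and $L>0$. The trend belongs to

$$\mathcal F=\{f\in C^p[0,1]:\ \|f^{(j)}\|_\infty\le L,\ 1\le j\le p\}.$$

Two conditions are imposed on the errors.

A) The functions $b$ and $\sigma$ are infinitely differentiable, and their derivatives of each positive order are bounded. Also, $\sigma$ is bounded above and away from zero.

B) For some $c>0$, $b(z)\operatorname{sign}(z)\le-c$ for all large $|z|$, and $X$ is stationary.

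The stationary density $\pi\propto a^{-1}\exp\int2b/a$ is then positive, continuous and bounded by $Ce^{-c|z|}$. The process is reversible. Condition B gives Muckenhoupt's criterion for a spectral gap (Bakry, Gentil and Ledoux 2014, Chapter 4), so that

$$|\operatorname{Cov}\{\phi(X(0)),\psi(X(u))\}|\le e^{-c|u|}\|\phi\|_{L^2(\pi)}\|\psi\|_{L^2(\pi)}. \tag{3}$$

Theorem 3 needs one more condition.

C) There are $c,C>0$ such that $P(|a'(X(0))|\le v)\le Cv^c$ for all $v>0$.

Under A and B, condition C holds if $\sigma$ is real analytic, nonconstant and periodic, as in (1). It also holds if $\sigma$ is real analytic and $|\sigma'(z)|\ge e^{-C|z|}$ for large $|z|$. Zeros of $\sigma'$ are allowed.

A constant can be moved between $f$ and $X$ without affecting these conditions. The quantities to be estimated are therefore the differences

$$\vartheta(f)=f(x)-f(x').$$

When $X$ is centered, $f$ is the mean function.

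## 3. LIMITS ON ACCURACY

The first theorem gives the benchmarks. Its estimators may depend on $b$, $\sigma$ and $\Delta$.

**Theorem 1:** Suppose A and B hold, and fix $x\ne x'$ in $[0,1]$. There are $c,C>0$ such that the following statements hold for all large $n$.

(a) Among estimators $w_*+\sum w_iy_i$ of $\vartheta(f)$ with nonrandom weights, the smallest maximum mean squared error over $\mathcal F$ lies between $cT^{-2p/(2p+1)}$ and $CT^{-2p/(2p+1)}$.

(b) If $\sigma$ is constant, every estimator $\hat\vartheta$ satisfies
$$\sup_{f\in\mathcal F}P\{|\hat\vartheta-\vartheta(f)|\ge cT^{-p/(2p+1)}\}\ge1/4 .$$

(c) For any $\sigma$, every estimator satisfies the same inequality with $n$ in place of $T$.

Appendix section A.2 gives the proof.

Part (a) says that a linear smoother has an effective sample size of order $T$. For constant $\Delta$ its rate is optimal, by (c). When $\Delta\to0$ a gap opens between (a) and (c).

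## 4. CONSISTENCY ON A FIXED INTERVAL

Let $\Delta=1/n$. For $i<n$, let $v_i$ be the average of $n(y_{j+1}-y_j)^2$ over a prescribed window of $\lfloor\sqrt n\rfloor$ consecutive indices containing $i$. Find the least positive integer $\ell$ for which some function $\tilde f$ has $\tilde f(0)=0$, has a derivative bounded by $\ell$ with Lipschitz constant at most $\ell$, and satisfies

$$|v_i-v_j|\le\ell\,\big|\{y_i-\tilde f(x_i)\}-\{y_j-\tilde f(x_j)\}\big|+n^{-1/5}\quad\text{for all } i,j<n. \tag{4}$$

Let $\check f$ be such a function. Inequality (4) asks that equal residuals have equal roughness.

**Theorem 2:** Suppose A and B hold and $\Delta=1/n$.

(a) If $\sigma$ is constant on no interval, then for each $f\in\mathcal F$, $\sup_x|\check f(x)-f(x)+f(0)|\to0$ in probability.

(b) If $\sigma$ is constant on some interval and $x\neq x'$, no estimator of $\vartheta(f)$ is consistent for all $f\in\mathcal F$, even when $b$ and $\sigma$ are known.

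Appendix section A.3 gives the proof.

## 5. ATTAINING THE EXPONENT FOR INDEPENDENT ERRORS

A finer estimator is needed for the rate. Let $N=\lceil n^{2p/(2p+1)}\rceil$, and divide $\{0,\dots,n-1\}$ into blocks of between $N$ and $2N$ consecutive indices. The block $B=\{j,\dots,j'-1\}$ spans the interval $[x_j,x_{j'}]$. With $q=\lfloor N/(p+1)\rfloor$, define for any sequence $v$

$$D_B(v)=\frac1q\sum_{l=0}^p(-1)^l\binom pl\sum_{i=0}^{q-1}v_{j+lq+i}.$$

This contrast annihilates polynomials of degree less than $p$. Put $\hat\Delta=n^{-1}\sum(y_{i+1}-y_i)^2$. A trial trend $\tilde f$ and a trial squared volatility $\tilde a$ have residuals

$$r_i=(y_{i+1}-y_i)^2/\hat\Delta-\tilde a\big(y_i-\tilde f(x_i)\big).$$

Call the pair *acceptable at level* $k$ if it meets three requirements.

(i) The function $\tilde f$ is continuous, is a polynomial of degree less than $p$ on the span of each block, and has $|\tilde f'|\le n^{1/k}$. Also $\tilde a\in C^k(\mathbb R)$ and $\|\tilde a^{(j)}\|_\infty\le n^{1/k}$ for $0\le j\le k$.

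(ii) For every string $I$ of at most $2N$ consecutive indices and every $v\in n^{-1}\mathbb Z$,
$$\Big|\sum_{i\in I}r_i\,1(y_i\le v)\Big|\le n^{1/k}\sqrt N .$$

(iii) For every string $\mathcal R$ of at most $1/(N\hat\Delta)$ consecutive blocks,
$$\Big|\sum_{B\in\mathcal R}D_B(y)D_B(r)\Big|\le n^{1/k}/\sqrt N .$$

Let $\hat k$ be the largest level $k\le n$ at which an acceptable pair exists, and let $(\hat f,\hat a)$ be such a pair. If there is none, take $\hat f=0$. Here and in Section 4, the choice is made measurable by searching fixed countable dense subsets of the function classes. This is harmless, because the functions exhibited in the proofs satisfy the inequalities involving the data with room to spare.

Estimation by constraints on residual sums is used by Davies and Kovac (2001), and the sums in (ii) are marked empirical processes like those of Koul and Stute (1999). Requirement (ii) controls the composite function $\tilde a(y-\tilde f(x))$ along the path. Requirement (iii) prevents $\tilde f$ from absorbing a smoothed function of the errors.

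**Theorem 3:** Suppose A–C hold, $\Delta_n\to0$ and $n\Delta_n\ge1$. Then for every $\eta>0$,

$$\sup_{f\in\mathcal F}\ \sup_{x,x'\in[0,1]}P\Big\{\big|\hat f(x)-\hat f(x')-f(x)+f(x')\big|>n^{-p/(2p+1)+\eta}\Big\}\to0. \tag{5}$$

Appendix sections A.4 and A.5 give the proof.

By Theorem 1(c), the exponent could not be improved even if the law of the errors were known. Note also that the block length, which acts as the bandwidth, does not depend on the correlation.

On a fixed interval, the errors need be neither stationary nor Markov.

**Corollary (3.1):** Let $\Delta=1/n$. In place of A–C, suppose that $X$ is a continuous process on $[0,1]$ with values in an open interval, that $X(0)$ has a density, and that
$$dX=\beta_u\,du+\sigma(X)\,dW.$$
Suppose $\beta$ is progressively measurable with $\int_0^1\beta_u^2du<\infty$ almost surely, and $\sigma$ is positive, real analytic and nonconstant on the interval. Then (5) holds.

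Appendix section A.6 gives the proof.

## 6. EXAMPLES

Both processes compared in the Introduction have the AR(1) correlations $e^{-j\Delta}$. Table 1 shows what Theorems 1 and 3 give for them.

*Table 1. Order of the best attainable error for $f(x)-f(x')$ when $p=2$.*

| Spacing $\Delta$ | Linear smoothers, either process | All estimators, Ornstein–Uhlenbeck | All estimators, process (1) |
|---|---|---|---|
| constant | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $n^{-1/2}$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-2/5+o(1)}$ |
| $1/n$ | $1$ | $1$ | $n^{-2/5+o(1)}$ |

Corollary 3.1 covers stationary square-root and Jacobi diffusions which do not reach their boundaries. It also covers a positive quadratic $a$. Sura and Sardeshmukh (2008) use a model of this last form for daily sea surface temperature anomalies, the kind of data in Altman's application. Its volatility has a turning point, so a theory for monotone $\sigma$ would not cover it.

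## 7. CONCLUSIONS

For diffusion errors, the correlation function determines how well a linear smoother can perform, but not how well the trend can be estimated. With constant volatility the effective sample size is $n\Delta$. Under condition C it is $n^{1-o(1)}$, however strong the correlation within model (2).

The results have limits. The volatility must be a fixed function of the error alone, and there is no additional measurement noise. Theorem 3 assumes that $p$ is known, concerns pointwise differences in probability, and leaves a factor $n^{o(1)}$ undetermined. The estimator is defined by nonconvex constraints, and no claim is made about its computation or its performance in small samples.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Notation and preliminary estimates

Write $U\prec V$, or $U=O_\prec(V)$, if $P(|U|\le n^\eta V)\to1$ for every $\eta>0$. When the variables carry indices, the inequality must hold for all indices at once. The notation is adapted from Erdős, Knowles and Yau (2013). Assertions about the data are understood to hold with probability tending to one.

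For nonrandom $V$, write $U=O_*(V)$ if $\|U\|_{L^m}\le C_mV$ for every $m$. By Markov's inequality, polynomially many variables which are $O_*(V)$ are simultaneously $\prec V$. By Burkholder's inequality, a sum of $M$ martingale differences, each $O_*(V)$, is $O_*(\sqrt M\,V)$.

Conditions A and B and the Burkholder–Davis–Gundy inequality give $X(u)=O_*(1)$ and, for bounded $h$,

$$\sup_{0\le v\le h}|X(u+v)-X(u)|=O_*(\sqrt h),\qquad X(u+h)-X(u)=\sigma(X(u))\{W(u+h)-W(u)\}+O_*(h). \tag{A.1}$$

Let $X^z$ be the diffusion started at $z$, and put $a_\Delta(z)=E\{X^z(\Delta)-z\}^2/\Delta$.

**Lemma A.1:** For each $j\ge0$, $|a_\Delta^{(j)}(z)-a^{(j)}(z)|\le C_j\sqrt\Delta\,(1+|z|)^2$. Moreover,

$$(y_{i+1}-y_i)^2/\Delta=a_\Delta(\varepsilon_i)+\xi_i+O_*(n^{-1/2}), \tag{A.2}$$

where $\xi_i=(\varepsilon_{i+1}-\varepsilon_i)^2/\Delta-a_\Delta(\varepsilon_i)$ are martingale differences and $\xi_i=O_*(1)$.

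*Proof:* By Itô's formula,
$$a_\Delta(z)=\frac1\Delta\int_0^\Delta E\big[a(X^z(u))+2\{X^z(u)-z\}\,b(X^z(u))\big]\,du .$$
Under A the flow is smooth in $z$ (Kunita 1990, Chapter 4). Its variational equations and Gronwall's inequality give, for $u\le1$,
$$X^z(u)-z=O_*(\sqrt u(1+|z|)),\qquad \partial_z^j\{X^z(u)-z\}=O_*(\sqrt u)\quad(j\ge1).$$
Differentiation under the expectation proves the first claim. The trend contributes $O_*\{1/(n\sqrt\Delta)+1/(n^2\Delta)\}$ to the left side of (A.2), and $\Delta\ge1/n$. ∎

### A.2 Proof of Theorem 1

Let $K$ be a smooth function supported in $[-1,1]$ with $K(0)=1$. Put
$$\varphi(t)=c_0\mu^pK\{(t-x)/\mu\},\qquad \mu=|x-x'|\,S^{-1/(2p+1)},$$
where $S=T$ in (b) and $S=n$ in (c). For small $c_0$, $\varphi\in\mathcal F$ and $\vartheta(\varphi)=c_0\mu^p$. By the two-point method, it suffices to show that the laws under $f=0$ and $f=\varphi$ are within $1/2$ in total variation when $c_0$ is small.

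*Part (b).* Suppose the whole path on $[0,T]$ is observed. Both $b$ and $(\log\pi)'=2b/a$ are Lipschitz. By Girsanov's theorem the Kullback–Leibler divergence is therefore at most
$$C\Big\{\varphi(0)^2+T\int\varphi^2+T^{-1}\int\varphi'^2\Big\}\le Cc_0^2 .$$
Pinsker's inequality finishes the proof.

*Part (c).* Let $\Lambda(z)=\int_0^z1/\sigma$. Define $m$ by $m\circ\Lambda=b/\sigma-\sigma'/2$, and put $V=(m^2+m')/2$. Then $m$ has linear growth, $V(v)\ge-C(1+|v|)$, and $|V(v)|+|V'(v)|\le C(1+|v|)^2$. With $v=\Lambda(z)$ and $v'=\Lambda(z')$, the transition density is (Dacunha-Castelle and Florens-Zmirou 1986)

$$p_\Delta(z,z')=\frac{e^{-(v'-v)^2/(2\Delta)+\int_v^{v'}m}}{\sigma(z')\sqrt{2\pi\Delta}}\;E(Q),\qquad Q=\exp\Big\{-\Delta\int_0^1V\big(v+s(v'-v)+\sqrt\Delta\,\beta_s\big)ds\Big\},$$

where $\beta$ is a Brownian bridge.

Put $A=1+|z|+|z'|$ and $\beta^*=\sup|\beta|$. Then $E(Q)\ge ce^{-CA^2}$, and the first partial derivatives of $E(Q)$ are bounded by $CE\{(A+\beta^*)^2Q\}$. The event $\beta^*\le C'A$ contributes at most $C''A^2E(Q)$ to this bound. On its complement, use $Q\le e^{C(A+\beta^*)}$ and the Gaussian tail of $\beta^*$. For large $C'$ the contribution is at most a constant times $E(Q)$. Hence, for all $e$ and $e'$,

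$$|(e\partial_z+e'\partial_{z'})\log p_\Delta|\le C\frac{|z'-z|}{\Delta}\big\{|e||z'-z|+|e'-e|\big\}+C(|e|+|e'|)A^2 .$$

This polynomial bound permits differentiation of $\int p_\Delta\,dz'=1$. The scores of successive transitions in the location family $f=t\varphi$, $0\le t\le1$, are thus martingale differences. Also $(\log\pi)'$ has linear growth. By (A.1), the Fisher information is at most

$$C\sum\varphi(x_i)^2+C\Delta^{-1}\sum\{\varphi(x_{i+1})-\varphi(x_i)\}^2\le Cc_0^2\big(n\mu^{2p+1}+\mu^{2p-1}/T\big)\le Cc_0^2 .$$

The squared Hellinger distance between the two laws is at most a quarter of this.

*Part (a).* Use local polynomial estimators of degree $p-1$ and bandwidth $\mu=T^{-1/(2p+1)}$ at $x$ and $x'$. Their weights reproduce polynomials of that degree and satisfy $\sum|w_i|\le C$ and $\sum w_i^2\le C/(n\mu)$ (Tsybakov 2009, Section 1.6). The bias of the difference is $O(\mu^p)$, and by (3) its variance is $O\{1/(n\mu\Delta)\}$. This gives the upper bound.

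By reversibility and (3), the covariance of $X$ is a mixture of functions $e^{-\nu|u|}$ with $\nu>0$. Its spectral density is therefore at least $c/(1+\omega^2)$. So every linear statistic has at least the variance that it has under a fixed Ornstein–Uhlenbeck process. After the mean of $X$ is absorbed into $w_*$, the biases agree. Part (b), applied to that process, gives the lower bound. ∎

### A.3 Proof of Theorem 2

*Part (a).* By (A.1) and Lemma A.1, $v_i-a(\varepsilon_i)\prec n^{-1/4}$. Since $a$ is Lipschitz, $f-f(0)$ satisfies (4) for a fixed $\ell_0$, so $\ell\le\ell_0$ with probability tending to one. Every subsequence has a further subsequence along which, almost surely, $\ell\le\ell_0$ eventually and $\max_i|v_i-a(\varepsilon_i)|\to0$.

Fix such a path. The functions $\check f$ are relatively compact in $C^1$. Let $\tilde f$ be a limit point, and put $g=f-\tilde f$ and $U=X+g$. Passing to the limit in (4) gives
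$$|a(X(t))-a(X(t'))|\le\ell_0|U(t)-U(t')|\quad\text{for all }t,t'.$$

Suppose $g'$ is not identically zero. Then $g$ is strictly monotone on some interval. The path $X$ is constant on no interval, and $\{a'\ne0\}$ is open and dense. The interval can therefore be shrunk until $a$ is injective on the values that $X$ takes there.

On this interval $U$ is continuous and has infinite variation, so $U(t)=U(t')$ for some $t\ne t'$. Then $X(t)=X(t')$, and hence $g(t)=g(t')$, which is a contradiction. Every limit point thus equals $f-f(0)$.

*Part (b).* Let $\sigma$ be constant on an open interval $O$, and let $O'\subset O$ be a compact interval of positive length. Choose a smooth $\varphi\in\mathcal F$ with $\vartheta(\varphi)\ne0$, so small that $O'\pm\|\varphi\|_\infty\subset O$.

Restrict the laws of $X$ and $X+\varphi$ to paths which stay in $O'$. By the Girsanov and Cameron–Martin theorems, both restrictions are equivalent to that of a scaled Brownian motion with a positive initial density. This restriction is not zero. An estimator consistent at both $0$ and $\varphi$ would converge almost surely, along a subsequence, to two different limits on this set. ∎

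### A.4 Lemmas for Theorem 3

Allow $f$, $x$ and $x'$ to depend on $n$. This gives the uniformity in (5). Put
$$\lambda=N/n,\qquad \delta=N^{-1/2},\qquad \tau=N\Delta .$$
The following relations are used repeatedly:

$$\delta\asymp\lambda^p\le\lambda^2,\qquad \lambda\le\tau,\qquad n^{-1/2}\le\sqrt\Delta=\delta\sqrt\tau,\qquad D_B(f)=O(\delta). \tag{A.3}$$

Let $\varepsilon_B$ be the first error in block $B$, and write $W_i=W(i\Delta)$.

**Lemma A.2:** Suppose $\tau$ is bounded. Then
$$D_B(\varepsilon)=\sigma(\varepsilon_B)D_B(W)+O_*(\tau),$$
where the $D_B(W)$ are independent centered normal variables with variances of exact order $\tau$. For all strings of blocks with $|\mathcal R|\tau\le C$,

$$\sum_{B\in\mathcal R}D_B(\varepsilon)\{D_B(\xi)-a'(\varepsilon_B)D_B(f)\}\prec\delta. \tag{A.4}$$

*Proof:* The expansion follows from (A.1). As a combination of Brownian increments, $D_B(W)$ has bounded coefficients, of which the first $q$ are $-1/q,\dots,-q/q$. This gives the order of its variance.

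For $i\in B$ put $\xi_i^0=a(\varepsilon_B)\{(W_{i+1}-W_i)^2/\Delta-1\}$. By (A.1), the martingale differences $\xi_i-\xi_i^0$ are $O_*(\sqrt\tau)$. Therefore $D_B(\xi^0)=O_*(\delta)$ and $D_B(\xi-\xi^0)=O_*(\delta\sqrt\tau)$. The summand in (A.4) equals
$$\sigma(\varepsilon_B)D_B(W)\{D_B(\xi^0)-a'(\varepsilon_B)D_B(f)\}+O_*(\delta\tau).$$
The leading term is $O_*(\delta\sqrt\tau)$. It changes sign when the Brownian increments in $B$ change sign, so it has mean zero given the past of the block. The sum is thus $O_*\big(\delta\sqrt{|\mathcal R|\tau}+\delta|\mathcal R|\tau\big)$. ∎

Let $f^*$ interpolate $f$ on the span of each block at $p$ equally spaced points, including the endpoints. It is continuous, $f-f^*=O(\delta)$, and its derivative is bounded. Derivatives at knots are taken from the right.

**Lemma A.3:** With probability tending to one, $\hat\Delta/\Delta$ lies in a fixed compact subset of $(0,\infty)$. Also $\hat k\to\infty$ in probability.

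*Proof:* By Lemma A.1, $\hat\Delta/\Delta=n^{-1}\sum a(\varepsilon_i)+o_P(1)$, which proves the first claim.

Fix $k$. Take $\tilde f=f^*$, and take $\tilde a=(\Delta/\hat\Delta)a_\Delta$, cut off smoothly outside $|z|\le n^{1/(4k)}$. Requirement (i) holds by Lemma A.1. Apart from the factor $\Delta/\hat\Delta$, the residuals are
$$r_i=\xi_i+a_\Delta(\varepsilon_i)-a_\Delta\big(\varepsilon_i+f(x_i)-f^*(x_i)\big)+O_\prec(n^{-1/2})=\xi_i+O_\prec(\delta).$$
The indicator $1(y_i\le v)$ is predictable, and only grid points with $|v-f(0)|\le n$ need be considered. Hence

$$\sum_{i\in I}\xi_i1(y_i\le v)\prec\sqrt N \tag{A.5}$$

for all $I$ and $v$ in (ii). Since $N\delta=\sqrt N$, requirement (ii) holds.

Requirement (iii) involves only strings with $|\mathcal R|\tau\le C$. In that case, by Taylor expansion and (A.3),
$$D_B(r)=D_B(\xi)-a'(\varepsilon_B)D_B(f)+O_\prec(\delta\sqrt\tau).$$
Multiply by $D_B(y)=D_B(\varepsilon)+O(\delta)$ and sum. By Lemma A.2, the result is $\prec\delta+|\mathcal R|\tau\delta+|\mathcal R|\delta^2\prec\delta$. ∎

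From now on multiply $\hat a$, and its residuals $r_i$, by $\hat\Delta/\Delta$. By Lemma A.3, $\hat f'\prec1$ and $\hat a^{(j)}\prec1$ for each fixed $j$. The sums in (ii) and (iii) are $\prec\sqrt N$ and $\prec\delta$ respectively. Define

$$g=f^*-\hat f,\qquad H(x,y)=a_\Delta(y-f^*(x))-\hat a(y-\hat f(x)),$$
$$G(x,z)=H(x,z+f^*(x))=a_\Delta(z)-\hat a(z+g(x)).$$

By (A.2), $r_i=\xi_i+H(x_i,y_i)+O_\prec(\delta)$. Together with (ii) and (A.5), this gives

$$\sum_{i\in I}H(x_i,y_i)1(y_i\le v)\prec\sqrt N. \tag{A.6}$$

A *cell* consists of a string $I=\{j,\dots,j+M-1\}$ inside one block and an interval $J=(v_1,v_2]$ with endpoints in $n^{-1}\mathbb Z$. It is given a base point $y^\circ\in[v_1,v_2]$ and a scale $w$, with
$$y^\circ-f(x_j)\prec1,\qquad |J|\prec w,\qquad n^{-1/2}\le w\le n^{-c}$$
for a fixed $c>0$. Its coordinates are $s=n(x-x_j)/M$ and $t=(y-y^\circ)/w$. Let $\|P\|$ be the largest absolute coefficient of a polynomial $P(s,t)$.

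**Lemma A.4:** There is a degree $d$, depending only on $c$ and $p$, with the following property. Suppose that a family of cells satisfies, for some $M'\le2N$ and all $P$ of degree at most $d$,

$$M'\|P\|^2\prec\sum_{i\in I,\ y_i\in J}P(s_i,t_i)^2. \tag{A.7}$$

Then throughout each cell, that is for $0\le s\le1$ and $y\in J$,

$$H\prec\frac{\sqrt N}{M'},\qquad \partial_yH\prec\frac{\sqrt N}{M'w},\qquad \partial_xH\prec\frac{n\sqrt N}{M'M}.$$

*Proof:* On a cell, the arguments of $a_\Delta$ and $\hat a$ in $H$ are polynomials in $(x,y)$ which vary by $O_\prec(w+\lambda)$. Expand both functions to a sufficiently high fixed order. This yields a polynomial $P$ of bounded degree such that $H-P(s,t)$, and its first derivatives in $x$ and $y$, are $\prec1/n$.

Consider a monomial $s^lt^{l'}$. On $J$, the factor $t^{l'}$ is within $O_\prec\{1/(nw)\}\prec n^{-1/2}$ of a step function which jumps only at grid points and has total variation $\prec1$. The factor $s^l$ is monotone and bounded. Apply summation by parts in both variables to (A.6), and use $H\prec1$ for the error of the step function. The result is
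$$\sum_{i\in I,\ y_i\in J}s_i^lt_i^{l'}H(x_i,y_i)\prec\sqrt N+Nn^{-1/2}\prec\sqrt N .$$
The right side of (A.7) is therefore $\prec\sqrt N\|P\|$. So $\|P\|\prec\sqrt N/M'$, and the three bounds follow. ∎

The next lemma says that a rough path cannot stay near an algebraic curve. It is an elementary relative of the lemma of Norris (1986).

**Lemma A.5:** Consider strings $I$ with $M\ge\sqrt n$ and $w=\sqrt{M\Delta}\le n^{-c}$. Take $y^\circ=y_j$, and let $J$ be the smallest grid interval containing all $y_i$, $i\in I$. Then (A.7) holds with $M'=M$, for any fixed $d$.

*Proof:* By (A.1), and because $M/n\le w^2$,
$$t_i=\sigma(\varepsilon_j)\beta_i+O_\prec(w),\qquad \beta_i=(W_i-W_j)/w .$$
Since $\sigma$ is bounded above and below, it suffices to prove (A.7) with $\beta_i$ in place of $t_i$. We may assume that $|\beta_i|\le\log n$ in all strings.

Fix $P$ with $\|P\|=1$. On an interval of values of $s$ whose length is at least $c_d>0$, some coefficient of $P(s,\cdot)$ is at least $c_d$ in absolute value. The Remez inequality states that a polynomial of degree $d$ on an interval $V$ has supremum at most $(4|V|/|V'|)^d$ times its supremum on a measurable subset $V'$. Hence, for such $s$, the set
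$$\{|t|\le\log n:\ |P(s,t)|\le n^{-\eta}\}$$
has measure at most $Cn^{-\eta/d}\log n$.

Fix a large integer $K$. The indices with such $s_i$ contain $m\ge c'M/K$ disjoint arithmetic progressions, each with $K$ terms and step $m$. Along a progression, the conditional density of the next $\beta_i$ is at most $C\sqrt K$. The probability that all $K$ terms fall in the exceptional sets is thus at most
$$(C\sqrt K\,n^{-\eta/d}\log n)^{K-1}.$$
For large $K$ this permits a union bound over all progressions, all strings, and an $n^{-1}$-net of $\{\|P\|=1\}$. Every progression then contains a term with $|P|>n^{-\eta}$, so $\sum P(s_i,\beta_i)^2\ge c'Mn^{-2\eta}/K$ on the net. Moving off the net changes each value of $P$ by $O_\prec(1/n)$. Since $\eta$ is arbitrary, the lemma follows. ∎

### A.5 Proof of Theorem 3

Rounding $x$ and $x'$ to design points $x_\alpha$ and $x_{\alpha'}$, with $\alpha,\alpha'<n$, costs $O_\prec(1/n)$. Also $f-\hat f=g+O(\delta)$. It therefore suffices to show, for each fixed $0<\theta<1/\{13(2p+1)\}$, that

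$$P\{|g(x_{\alpha'})-g(x_\alpha)|>n^{6\theta}\delta\}\to0. \tag{A.8}$$

Note that $n^{4\theta}\lambda\le\lambda^{2/3}$ for large $n$. By passing to subsequences, we may assume that one of three cases holds for all $n$:

$$\text{(I)}\ \ \tau>n^\theta;\qquad \text{(II)}\ \ n^{-\theta}<\tau\le n^\theta;\qquad \text{(III)}\ \ \tau\le n^{-\theta}.$$

**Step 1. Case I.** Choose $z_0$ with $a'(z_0)\ne0$, and put $w=n^{-\theta/4}$. For the block $B$ starting at $j$, use the cell with $I=B$ and $J=(f(x_j)+z_0,\ f(x_j)+z_0+w]$, its endpoints rounded to the grid. Take its left endpoint as $y^\circ$.

Let $\Gamma_B$ be the matrix of the quadratic form on the right of (A.7), divided by $Nw$. Since $\pi$ is bounded below near $z_0$, the least eigenvalue of $E\Gamma_B$ is at least some $c_2>0$. By (3), each entry has variance at most $C/(\tau w)\le Cn^{-\theta/2}$.

Call $B$ regular if the least eigenvalue of $\Gamma_B$ is at least $c_2/2$. Each block is irregular with probability $O(n^{-\theta/2})$. So the irregular blocks span a total length $\prec n^{-\theta/2}$, and the blocks containing $\alpha$ and $\alpha'$ are regular with probability tending to one.

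Apply Lemma A.4 to the regular blocks with $M'=Nw$. Put $z_1=z_0+w/2$. Since $\lambda=o(w)$, the point $z_1+f^*(x)$ lies in $J$ throughout the block. For $x$ in a regular block,
$$G(x,z_1)\prec n^\theta\delta,\qquad \partial_zG(x,z_1)\prec n^\theta\delta,\qquad \partial_xG(x,z_1)\prec n^\theta\lambda .$$
As $a_\Delta'(z_1)\to a'(z_0)$, the second bound shows that $|\hat a'(z_1+g(x))|$ is bounded away from zero. The third then gives $g'(x)\prec n^\theta\lambda$. On the other blocks $g'\prec1$. Hence $\int|g'|\prec n^{-\theta/2}$.

Since $\hat a''\prec1$, it follows that $|\hat a'|$ is bounded away from zero between $z_1+g(x_\alpha)$ and $z_1+g(x_{\alpha'})$. By the first bound, the values of $\hat a$ at these two points differ by $O_\prec(n^\theta\delta)$. This proves (A.8) in Case I.

**Step 2. A preliminary bound in Cases II and III.** Now $\sqrt\Delta\le n^{\theta/2}\delta$, and in Case III $\sqrt\Delta\le\delta$. Apply Lemmas A.4 and A.5. In Case II use strings of length $M=\lfloor Nn^{-2\theta}\rfloor$ inside blocks. In Case III use whole blocks.

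Moving from $z=y_i-f^*(x_i)$ to $z=\varepsilon_i$ changes $G$ and its first derivatives by $O_\prec(\delta)$. Replacing $a_\Delta$ by $a$ changes them by $O_\prec(\sqrt\Delta)$. So redefine $G(x,z)=a(z)-\hat a(z+g(x))$. At all points $(x_i,\varepsilon_i)$, $i<n$,

$$\begin{array}{llll}\text{II:}&G\prec n^{4\theta}\delta,&\partial_zG\prec n^{4\theta}\delta,&\partial_xG\prec n^{4\theta}\delta/\lambda;\\ \text{III:}&G\prec\delta,&\partial_zG\prec\delta/\sqrt\tau,&\partial_xG\prec\delta/\lambda.\end{array} \tag{A.9}$$

All these bounds are $O(\lambda^{2/3})$. The identity $a'(z)g'(x)=g'(x)\partial_zG-\partial_xG$ gives
$$a'(\varepsilon_i)g'(x_i)\prec\lambda^{2/3}.$$
By condition C and Markov's inequality, the proportion of indices with $|a'(\varepsilon_i)|\le\lambda^{1/3}$ is $\prec\lambda^{c/3}$. At those indices $g'\prec1$, and at the others $g'\prec\lambda^{1/3}$. Within blocks $g$ is a polynomial, so $g''\prec1/\lambda$, and $\int|g'|$ differs from its Riemann sum by $O_\prec(1/N)$. Thus $\int|g'|\prec n^{-c_1}$ for some $c_1>0$. Decrease $c_1$ so that $\lambda^{2/3}\le n^{-c_1}$.

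Adding a constant to $\hat f$ and translating $\hat a$ accordingly leaves $G$ and the residuals unchanged. We may therefore assume that
$$g(x_\alpha)=0,\qquad g\prec n^{-c_1}.$$

Let $\mathcal J$ be the convex hull of $\varepsilon_0,\dots,\varepsilon_{n-1}$. Since $T\ge1$, its length is bounded away from zero in probability. Each of its points is within $O_\prec(\sqrt\Delta)\prec n^{-c_1}$ of some $\varepsilon_i$. Put $\Psi=\hat a-a$. By (A.9),

$$|\Psi|+|\Psi'|\prec n^{-c_1}\quad\text{on }\mathcal J. \tag{A.10}$$

**Step 3. The matching function.** Let $\kappa=n^{-\gamma}$, where $0<\gamma\le\min(c_1/10,\theta/20)$ will be chosen in Step 5. Put
$$\mathcal G=\{z\in\mathcal J:|a'(z)|\ge\kappa/2\}.$$
For $z\in\mathcal G$, (A.10) and $\hat a''\prec1$ show that $|\hat a'|\ge\kappa/4$ on $[z-\kappa^2,z+\kappa^2]$. Also $|\Psi(z)|<\kappa^3/4$. Hence there is a unique $h(z)\in(-\kappa^2,\kappa^2)$ with
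$$\hat a(z+h(z))=a(z).$$
The mean value and inverse function theorems give, on $\mathcal G$ and for each fixed $j\ge1$,

$$|h|\le4|\Psi|/\kappa,\qquad \Psi\prec|h|,\qquad h^{(j)}\prec\kappa^{-2j}. \tag{A.11}$$

Suppose $\varepsilon_i\in\mathcal G$. Then $G(x_i,\varepsilon_i)=\hat a(\varepsilon_i+h(\varepsilon_i))-\hat a(\varepsilon_i+g(x_i))$. Differentiating the definition of $h$ gives $h'\,\hat a'(z+h)=a'(z)-\hat a'(z+h)$. It follows that

$$|h(\varepsilon_i)-g(x_i)|\le4|G|/\kappa,\qquad h'(\varepsilon_i)\prec|\partial_zG|/\kappa+|G|/\kappa^2, \tag{A.12}$$

with $G$ and $\partial_zG$ evaluated at $(x_i,\varepsilon_i)$.

The following interpolation fact will be needed.

(∗) *Let $V\subset\mathcal G$ be an interval of length at least $\kappa^3$, and let $A\ge\delta$. If each subinterval of length $\kappa^4$ contains a point where $h'\prec A$, then $h'\prec A$ and $h''\prec A\kappa^{-3}$ on $V$.*

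To prove it, work on a subinterval of length $\kappa^3$, and interpolate $h'$ by a polynomial at $l$ such points, at least $\kappa^3/(2l)$ apart. The polynomial is $\prec A$ and its derivative is $\prec A\kappa^{-3}$. By (A.11) the interpolation error is $\prec\kappa^{3l}\kappa^{-2l-2}$, and its derivative is $\prec\kappa^{l-5}$. Both are below $\delta$ for a large fixed $l$.

**Step 4. The slope of $h$.** We claim that

$$h'(z)\prec\delta_1:=n^{4\theta}\kappa^{-16}\delta\qquad\text{for all } z\in\mathcal J\text{ with }|a'(z)|\ge\kappa. \tag{A.13}$$

For such $z$, the interval $V_0=\mathcal J\cap[z-\kappa^2,z+\kappa^2]$ lies in $\mathcal G$ and has length at least $\kappa^2$. Each of its subintervals of length $\kappa^4$ contains some $\varepsilon_i$. In Case II, (A.13) follows at once from (A.9), (A.12) and (∗).

In Case III the same argument gives only

$$h'\prec\delta\tau^{-1/2}\kappa^{-2},\qquad h''\prec\delta\tau^{-1/2}\kappa^{-5}\qquad\text{on }V_0. \tag{A.14}$$

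Requirement (iii) will remove the factor $\tau^{-1/2}$.

Take any $i$ with $|\varepsilon_i-z|\le\kappa^2/2$. Let $\mathcal R$ be a string of $\lfloor\kappa^{10}/\tau\rfloor$ blocks containing $i$. It exists because there are at least $1/(2\tau)$ blocks, and it is one of the strings in (iii). By (A.1), all its errors are within $O_\prec(\kappa^5)$ of $\varepsilon_i$, so they lie in $V_0$.

Write $\bar g_j=f(x_j)-\hat f(x_j)=g(x_j)+O(\delta)$. For $j\in B\in\mathcal R$, Lemma A.1 and (A.3) give
$$r_j=\xi_j+\hat a(\varepsilon_j+h(\varepsilon_j))-\hat a(\varepsilon_j+\bar g_j)+O_\prec(\delta\sqrt\tau).$$
By (A.12), the two arguments of $\hat a$ are within $O_\prec(\delta/\kappa)$ of $\varepsilon_j+g(x_j)$. Between them, by (A.9) and $\delta\le C\tau$,
$$\hat a'=a'(\varepsilon_j)+O_\prec(\delta/\sqrt\tau+\delta/\kappa)=a'(\varepsilon_B)+O_\prec(\sqrt\tau/\kappa).$$
By (A.14),
$$h(\varepsilon_j)=h(\varepsilon_B)+h'(\varepsilon_B)(\varepsilon_j-\varepsilon_B)+O_\prec(\delta\sqrt\tau\,\kappa^{-5}).$$
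Since $D_B$ annihilates constants and $\hat f$, these expansions combine to give

$$D_B(r)=D_B(\xi)-a'(\varepsilon_B)D_B(f)+a'(\varepsilon_B)h'(\varepsilon_B)D_B(\varepsilon)+O_\prec(\delta\sqrt\tau\,\kappa^{-5}).$$

In particular $D_B(r)\prec\delta\kappa^{-5}$. Multiply by $D_B(y)=D_B(\varepsilon)+O(\delta)$ and sum over $\mathcal R$. Requirement (iii), (A.4), $|\mathcal R|\tau\le1$ and $|\mathcal R|\delta\le C$ yield

$$\sum_{B\in\mathcal R}a'(\varepsilon_B)D_B(\varepsilon)^2\,h'(\varepsilon_B)\prec\delta\kappa^{-5}. \tag{A.15}$$

The numbers $a'(\varepsilon_B)$ have a common sign and modulus at least $\kappa/2$. Also $|\mathcal R|\ge n^{\theta/2}-1$. By Lemma A.2 and the exponential bound for the lower tail of a chi-squared variable,
$$\sum_{B\in\mathcal R}D_B(\varepsilon)^2\ge c|\mathcal R|\tau\ge c\kappa^{10}/2$$
for all such strings at once.

Thus (A.15) says that a weighted average of the $h'(\varepsilon_B)$, with nonnegative weights, is $\prec\delta\kappa^{-16}$. By continuity, $h'$ equals this average at a point within $O_\prec(\kappa^5)$ of $\varepsilon_i$. As $i$ varies, these points meet every subinterval of length $\kappa^4$ of $\mathcal J\cap[z-\kappa^2/2,z+\kappa^2/2]$. A second use of (∗) proves (A.13).

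**Step 5. Crossing the turning points.** Fix $R$, and work on the event that $\varepsilon_\alpha$ and $\varepsilon_{\alpha'}$ both lie in
$$\{z:\ |z|\le R,\ |a'(z)|\ge1/R\}.$$
By stationarity and condition C, its probability is close to one for large $R$, uniformly in $n$.

Condition C and the positivity of $\pi$ exclude zeros of $a'$ of infinite order. So $a'$ has a finite number $Q$ of zeros in $[-R,R]$, with orders at most some $\nu\ge1$. Now choose $\gamma$ so small that also $\kappa^{-16-Q}\le n^\theta$.

For a suitable $C$, put $w=C\kappa^{1/\nu}$. Then $|a'|\ge\kappa$ at all points of $[-R,R]$ at distance at least $w$ from those zeros. For large $n$, the zeros are more than $3w$ from each other and from $\varepsilon_\alpha$ and $\varepsilon_{\alpha'}$.

Move from $\varepsilon_\alpha$ to $\varepsilon_{\alpha'}$. By symmetry, suppose the motion is to the right. All points passed lie in $\mathcal J$. Since $g(x_\alpha)=0$, (A.12) gives $h(\varepsilon_\alpha)\prec\delta_1$. By (A.13), a bound $h\prec A$ with $A\ge\delta_1$ persists until the point $z_*-w$, where $z_*$ is the next zero. By (A.11), $\Psi\prec A$ on $[z_*-2w,z_*-w]$.

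On $[z_*-2w,z_*+w]$, approximate $\Psi$ by a Taylor polynomial whose fixed order is so high that the remainder is $\prec\delta$. The supremum of this polynomial on the longer interval is at most a constant times its supremum on the shorter one. Hence $\Psi(z_*+w)\prec A$, and (A.11) gives $h(z_*+w)\prec A/\kappa$.

After at most $Q$ crossings, $h(\varepsilon_{\alpha'})\prec\delta_1\kappa^{-Q}\le n^{5\theta}\delta$. By (A.12), $g(x_{\alpha'})\prec n^{5\theta}\delta$ on the event considered. Since $R$ was arbitrary, (A.8) follows. ∎

### A.6 Proof of Corollary 3.1

Choose a compact interval $J$ inside the state space, with $\sigma'\ne0$ at its endpoints, and a number $R$. They can be chosen so that, with probability as close to one as desired, $X$ stays in the interior of $J$ and $\int_0^1\beta_u^2du<R$.

Extend $\sigma$ from $J$ to a function $\sigma^0$ satisfying A, with $|(\sigma^0)'(z)|\ge c(1+z^2)^{-1}$ outside $J$. The stationary diffusion with volatility $\sigma^0$ and drift $-z$ satisfies A–C, since the zeros of $\sigma'$ in $J$ have finite order.

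Let $X^1$ follow $X$ until it leaves the interior of $J$ or $\int_0^u\beta^2$ reaches $R$, and follow this reference equation afterwards. Its drift differs from the reference drift by a process bounded in $L^2[0,1]$. By Novikov's condition and Girsanov's theorem, its law is absolutely continuous with respect to the stationary reference law.

Events whose reference probability tends to zero therefore have probability tending to zero under $X^1$. So Theorem 3 gives (5) for $X^1$, which equals $X$ with probability as close to one as desired. ∎
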